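# Connecting Unstructured d-DNNFs and Width Parameters: A $2^{\Omega(k^3/n^2)}$ Lower Bound for Monotone DNFs of Bounded Arity and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Capelli, Monet and Senellart proved that every monotone DNF of bounded arity and degree needs *structured* d-DNNFs of size exponential in its treewidth. They asked whether this remains true without structuredness. Lower bounds on unstructured d-DNNFs were recently obtained for particular DNFs. We prove one for every formula of the class: with $n$ variables and treewidth or pathwidth $k$, the size must be $2^{\Omega(k^3/n^2)}$. This answers the question, with a tight bound, when $k=\Omega(n)$. The bound is superpolynomial for $k=\omega(n^{2/3}\log^{1/3}n)$, and it gives nothing for $k=O(n^{2/3})$. It follows that, within this class, d-DNNFs of size $2^{o(n)}$ exist exactly when the treewidth is $o(n)$. The bound also holds if internal negations are allowed, nested to a constant depth. Our main tool is a multi-partition lower bound for set intersection that applies even when each partition separates a vanishing fraction of the pairs of variables.

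## 1 Introduction

In *knowledge compilation*, a Boolean function is translated into a restricted circuit on which hard tasks become easy. For model counting and probability computation, a standard target is the class of *d-DNNFs* [6]. In these circuits, conjunctions are on disjoint sets of variables, disjunctions are mutually exclusive, and only variables are negated. The input is often a monotone DNF, for instance the lineage of a database query. One would like to tell, from the structure of this DNF, how large its d-DNNFs must be.

Amarilli, Capelli, Monet and Senellart [1] did so for *structured* d-DNNFs (d-SDNNFs), whose conjunctions all follow one tree on the variables. A monotone DNF with $n$ variables and treewidth $k$ has a d-SDNNF of size $O(n\cdot 2^{O(k)})$. If its *arity* (clause size) and *degree* (number of occurrences of a variable) are bounded, then size $2^{\Omega(k)}$ is necessary. This lower bound holds for *every* such formula. They also removed the structuredness assumption for CNFs, and left the case of DNFs open. Their argument for CNFs cannot be reused: it does not use the exclusivity of disjunctions, and without this requirement a DNF is already a small circuit.

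DNFs were separated from d-DNNFs only recently. Van Bremen and Pote [5] derived a bound of $q^{\Omega((\log q)^{1/3})}$ for the DNF testing whether a $q\times q$ matrix has an all-ones row or column. Their proof uses the arithmetic circuit lower bound for the permanent, and it allows arbitrary internal negations. Mengel and Vinall-Smeeth [10] proved that d-DNNFs for $\bigvee_{i,j\le q}x_i\wedge z_{ij}\wedge y_j$ have size $2^{\Omega(q)}$. Both formulas are specific and highly connected, and they have unbounded arity or degree.

Our first contribution (Section 3) is a lower bound on unstructured d-DNNFs that applies to all the formulas considered in [1]:

**Result 1** (see Corollary 3.3). *Let $\varphi$ be any monotone DNF of constant arity and degree, with $n$ variables and with treewidth or pathwidth $k$. Every d-DNNF for $\varphi$ has size $2^{\Omega(k^3/n^2)}$.*

When $k\ge\varepsilon n$, for any fixed $\varepsilon>0$, this is the bound $2^{\Omega(k)}$ of [1] with structuredness removed. For smaller $k$ it is weaker, and for $k=O(n^{2/3})$ it is trivial, so we do not settle the question of [1] in full. The hidden constant is inverse polynomial in the arity and degree.

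Our second contribution (also in Section 3) is to characterize the formulas of this class that can be compiled in subexponential size:

**Result 2** (see Corollary 3.4). *For any family of monotone DNFs of constant arity and degree, the d-DNNF size is $2^{\Omega(n)}$ if and only if the treewidth is $\Omega(n)$, and it is $2^{o(n)}$ if and only if the treewidth is $o(n)$.*

As an application, the d-DNNF size of a random monotone 2-DNF jumps from $O(n)$ to $2^{\Omega(n)}$ when the average degree crosses 1.

Our third contribution (Section 4) is the communication bound behind these results. It concerns the set intersection function $\mathrm{SINT}_m=\bigvee_{j=1}^m x_j\wedge y_j$, where each rectangle may use its own partition of the variables:

**Result 3** (see Theorem 4.1). *If $\mathrm{SINT}_m$ is a disjoint union of $s$ rectangles, and the partition of each rectangle separates at least $r$ of the pairs $\{x_j,y_j\}$, then $4s\ge 2^{\Omega(r^3/m^2)}$.*

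The closest earlier result is [10, Theorem 3.5]. It gives $s=2^{\Omega(m)}$ when $r\ge 0.49m$ and each side of each partition has at least $4/9$ of the variables. Its proof is a discrepancy argument, with one test function for all partitions. We show that such an argument cannot give more than a constant if we only know that $m/5$ pairs are separated (Observation 4.5). An arbitrary formula of large treewidth guarantees a much smaller fraction.

We therefore build the test function from the partitions that the circuit actually uses. We start from the dual polynomial for AND of Bogdanov, Mande, Thaler and Williamson [3], which is defined from a half-space of the Boolean cube. We replace this half-space by an intersection of half-spaces, one for each partition. The resulting test has norm at most 1 however many half-spaces there are, and their number only enters through a union bound. In Section 5, we pass from $\mathrm{SINT}_m$ to arbitrary formulas. That step combines the independent clauses used in [1] with a random restriction that is good for all partitions at once, an idea also used in [10].

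## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\|f\|$ for the largest absolute value of a real function $f$. Boolean functions are seen as real functions with values in $\{0,1\}$.

**Formulas.** A *monotone DNF* $\varphi$ is a nonempty set of *clauses*, each being a nonempty set of variables read as a conjunction. As in [1], no clause may contain another. The *variables* of $\varphi$ are those occurring in a clause. Its *arity* is the largest size of a clause, and its *degree* is the largest number of clauses that share a variable. A *subformula* is a nonempty subset of the clauses. For a partial valuation $\nu$, we write $\nu(\varphi)$ for the function obtained by fixing variables according to $\nu$.

**Treewidth and pathwidth.** A *tree decomposition* of $\varphi$ is a tree whose nodes carry sets of variables, called *bags*. Each clause must be contained in a bag, and the bags containing any given variable must form a connected subtree. The *treewidth* $\mathrm{tw}(\varphi)$ is the least possible size of a largest bag, minus one. The *pathwidth* $\mathrm{pw}(\varphi)$ is defined in the same way with paths instead of trees, so $\mathrm{tw}(\varphi)\le\mathrm{pw}(\varphi)$.

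Given an order $v_1,\dots,v_n$ on the variables, a clause *crosses position $i$* if it meets both $\{v_1,\dots,v_i\}$ and $\{v_{i+1},\dots,v_n\}$. We will use the following fact.

**Lemma 2.1** ([1, Section 7.2]). *If $\varphi$ has arity $a$, and has a variable order in which at most $K$ clauses cross each position, then $\mathrm{pw}(\varphi)\le aK$.*

**Circuits.** A *circuit* $C$ is a directed acyclic graph of variable gates, $\neg$-gates, $\wedge$-gates and $\vee$-gates, with one output gate. Constants are $\wedge$-gates or $\vee$-gates without inputs. The *size* $|C|$ is the number of wires. We write $[g]$ for the function computed by a gate $g$, and $\mathrm{Vars}(g)$ for the set of variables having a path to $g$. A circuit for $\varphi$ only uses variables of $\varphi$.

An $\wedge$-gate is *decomposable* if it has at most two inputs and their variable sets are disjoint. An $\vee$-gate is *deterministic* if no valuation satisfies two of its inputs. A *d-D* is a circuit whose $\wedge$-gates are all decomposable and whose $\vee$-gates are all deterministic. Its *negation depth* is the largest number of $\neg$-gates on a directed path, not counting those whose input is a variable gate. A *d-DNNF* is a d-D of negation depth 0.

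**Rectangles.** Let $X$ be a subset of a set $V$ of variables. An *$X$-rectangle* is a function on the valuations of $V$ of the form
$$R(\nu)=g(\nu|_X)\,h(\nu|_{V\setminus X}),$$
where $g$ and $h$ are real-valued. A *rectangle decomposition* of a function $f$ is a finite sum $f=\sum_i R_i$ in which each $R_i$ is an $X_i$-rectangle. Its *cuts* are the distinct sets $X_i$, and its *weight* is $\sum_i\|R_i\|$. In particular, a disjoint cover by $s$ Boolean rectangles is a decomposition with at most $s$ cuts and weight at most $s$. A cut *separates* a pair of variables if it contains exactly one of them.

**Fourier expansions and tail bounds.** Every $p:\{-1,1\}^m\to\mathbb R$ has a unique expansion $p=\sum_{U\subseteq[m]}\hat p(U)\chi_U$, where $\chi_U(z)=\prod_{j\in U}z_j$. Parseval's identity states that $\sum_U\hat p(U)^2$ is the average of $p^2$. We also use Hoeffding's inequality: a sum of $r$ independent variables with values in $[-1,1]$ falls at least $t>0$ below its mean with probability at most $e^{-t^2/(2r)}$.

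## 3 Lower Bound

We state the lower bound in Section 3.1 and give applications in Section 3.2. The proof takes up Sections 4 and 5.

### 3.1 Results

Our starting point is the known bound for structured circuits.

**Theorem 3.1** ([1, Results 2 and 4, and Section 2]). *Every monotone DNF $\varphi$ with $n$ variables has a d-SDNNF of size $O(n\cdot 2^{O(\mathrm{tw}(\varphi))})$. If the arity and degree are constant, then every d-SDNNF for $\varphi$ has size $2^{\Omega(\mathrm{tw}(\varphi))}$.*

The proof of this lower bound finds a single partition of the variables that the whole circuit respects. An unstructured circuit need not have one. Our main theorem does not assume structuredness, and it also allows internal negations.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $\varphi$ be a monotone DNF of arity $a$ and degree $d$, and let $\psi$ be a subformula of $\varphi$ with $n$ variables and pathwidth $k$. Every d-D $C$ of negation depth at most $\ell$ that computes $\varphi$ satisfies*
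$$\ln(4|C|+4)\ \ge\ \frac{c}{a^6d^4}\cdot\frac{k^2}{n}\cdot\min\left\{\frac kn,\ \frac1{\ell+1}\right\}.$$

We may take $\psi=\varphi$. Since $k\le n$, the minimum is at least $k/((\ell+1)n)$. Since treewidth is at most pathwidth, we obtain:

**Corollary 3.3.** *Let $\varphi$ be a monotone DNF of constant arity and degree, with $n$ variables and with treewidth or pathwidth $k$. Every d-DNNF for $\varphi$, and more generally every d-D of constant negation depth for $\varphi$, has size $2^{\Omega(k^3/n^2)}$.*

The statement on negations is a real extension, because a single internal negation can save an exponential factor [2]. The corollary also covers unambiguous free binary decision diagrams (uFBDDs), which translate to d-DNNFs of linear size [1, Section 3].

Together with the upper bound of Theorem 3.1, this gives our characterization.

**Corollary 3.4.** *Consider a family of monotone DNFs $\varphi$ of constant arity and degree whose number $n$ of variables tends to infinity. Let $S(\varphi)$ be the smallest size of a d-DNNF for $\varphi$. Then:*

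1. *$S(\varphi)=2^{\Omega(n)}$ if and only if $\mathrm{tw}(\varphi)=\Omega(n)$;*
2. *$S(\varphi)=2^{o(n)}$ if and only if $\mathrm{tw}(\varphi)=o(n)$;*
3. *$S(\varphi)=2^{O(n^{\alpha})}$ for some $0<\alpha<1$ if and only if $\mathrm{tw}(\varphi)=O(n^{\beta})$ for some $0<\beta<1$.*

*The same statements hold for pathwidth.*

*Proof.* Let $k$ be either width. By Theorems 3.1 and 3.2,
$$\Omega(k^3/n^2)\ \le\ \ln(4S(\varphi)+4)\ \le\ O(k+\log n),$$
and each equivalence follows. ∎

### 3.2 Applications

A first application bounds what can be gained by compiling to d-DNNFs rather than to ordered binary decision diagrams (OBDDs).

**Corollary 3.5.** *If a monotone DNF of constant arity and degree with $n$ variables has a d-DNNF of size $S\ge2$, then it has an OBDD of size $2^{O(n^{2/3}\log^{1/3}S)}$.*

*Proof.* By Theorem 3.2, the pathwidth is $k=O(n^{2/3}\log^{1/3}S)$. Read the variables in their order of first appearance in an optimal path decomposition. Remember the values read in the current bag, and accept as soon as a clause is satisfied. This is an OBDD of size $O(n2^k)$. ∎

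A second application concerns the formulas $\varphi_G=\bigvee_{uv\in E(G)}x_u\wedge x_v$, where $G$ is a graph with at least one edge. The treewidth of $\varphi_G$ is that of $G$. For fixed $q\ge4$, the $q$-dimensional grid with equal sides and $n$ vertices has treewidth $\Theta(n^{1-1/q})$, so its formula needs d-DNNFs of size $2^{\Omega(n^{1-3/q})}$. For random graphs, we get the exact threshold.

**Corollary 3.6.** *Fix $\lambda>0$, and let $G$ be the random graph $G(n,\lambda/n)$. With probability tending to 1, the smallest d-DNNF for $\varphi_G$ has size $O(n)$ if $\lambda<1$, and size $2^{\Omega(n)}$ if $\lambda>1$.*

*Proof.* All statements about $G$ below hold with probability tending to 1. If $\lambda<1$, each component of $G$ has at most one cycle [7]. The treewidth is then at most 2, and Theorem 3.1 applies.

If $\lambda>1$, the treewidth of $G$ is at least $\gamma n$ for some $\gamma=\gamma(\lambda)>0$ [9]. Moreover, $G$ has at most $\lambda n$ edges, so at most $\gamma n/2$ vertices have degree above $4\lambda/\gamma$. Delete these vertices, and then delete the isolated ones. The remaining graph $G'$ has constant degree and treewidth at least $\gamma n/2$. Fixing the deleted variables to 0 turns a d-DNNF for $\varphi_G$ into one for $\varphi_{G'}$ that is no larger. We conclude by Corollary 3.3. ∎

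A third application shows that degree 2 is enough for hardness. A DNF of degree 1 is called *read-once*, and has an OBDD of linear size.

**Corollary 3.7.** *For infinitely many $n$, there are two read-once monotone DNFs of constant arity on the same $n$ variables whose disjunction needs d-DNNFs of size $2^{\Omega(n)}$.*

*Proof.* Let $G$ range over cubic expander graphs, which have linear treewidth [8]. Create a variable $x_{v,e}$ for each edge $e$ and each endpoint $v$ of $e$. The two formulas are
$$\bigvee_{v}\ \bigwedge_{e\ni v}x_{v,e}\qquad\text{and}\qquad\bigvee_{e=uv}x_{u,e}\wedge x_{v,e}.$$
In a tree decomposition of their disjunction, replace each $x_{v,e}$ by $v$. This gives a tree decomposition of $G$. So the disjunction has treewidth $\Omega(n)$, and Corollary 3.3 applies. ∎

## 4 Proof of the Lower Bound: $\mathrm{SINT}_m$

The main result of this section is a lower bound on the rectangle decompositions of $\mathrm{SINT}_m$. Here, the *pairs* are the sets $\{x_j,y_j\}$ for $j\in[m]$.

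**Theorem 4.1.** *Let $r>0$. Assume that $\mathrm{SINT}_m$ has a rectangle decomposition of weight at most $w$ with at most $s$ cuts, each of which separates at least $r$ pairs. Then*
$$\ln(4s)\ge\frac{r^3}{20000\,m^2}\qquad\text{or}\qquad\ln(4w)\ge\frac{r^2}{400\,m}.$$

We first show that circuits give rise to such decompositions (Section 4.1). We then turn rectangles into polynomials (Section 4.2), construct the test function (Section 4.3), and prove the theorem (Section 4.4).

### 4.1 Rectangle Decompositions of Circuits

For $W\subseteq V$, we call a set $X\subseteq V$ *$W$-balanced* if $|W|/3\le|X\cap W|\le2|W|/3$. For d-DNNFs, the next lemma is essentially the connection with rectangle covers due to Bova, Capelli, Mengel and Slivovsky [4]. To handle negations, we expand the circuit along paths, as is usual for arithmetic circuits [13].

**Lemma 4.2.** *Let $C$ be a d-D of negation depth at most $\ell$ computing a function $f$ on variables $V$, and let $s=|C|+1$. For every $W\subseteq V$ with $|W|\ge2$, the function $f$ has a rectangle decomposition of weight at most $s^{\ell+1}$ with at most $s$ cuts, all of them $W$-balanced.*

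*Proof.* Call a set $Y\subseteq V$ *small* if $|Y\cap W|\le2|W|/3$. Singletons are small. We will use the following fact:

(∗) A product of functions on pairwise disjoint small sets is an $X$-rectangle for some $W$-balanced $X$.

Indeed, complete these sets to a partition of $V$ by adding singletons. If some part contains at least $|W|/3$ elements of $W$, let $X$ be that part. Otherwise, add parts to $X$ one at a time until it contains at least $|W|/3$ elements of $W$.

Replace every gate that computes a constant function by a constant gate. The result is still a d-D for $f$, and neither its size nor its negation depth has increased. Call a gate $g$ *light* if $\mathrm{Vars}(g)$ is small, and *heavy* otherwise. Variable gates and constants are light, so every heavy gate has an input and is satisfiable. By decomposability, an $\wedge$-gate has at most one heavy input. If the output is light, then (∗) gives a decomposition with one rectangle. We now assume that the output is heavy.

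*Expanding the circuit.* Every heavy gate $g$ satisfies an identity
$$[g]=b_g+\sum_{g'\text{ heavy input of }g}c_{g',g}\,[g'],$$
with the following choices:

- If $g$ is an $\vee$-gate, then $b_g$ is the sum of its light inputs and $c_{g',g}=1$. This uses determinism.
- If $g$ is a $\neg$-gate, then its input is heavy, $b_g=1$, and $c_{g',g}=-1$.
- If $g$ is an $\wedge$-gate with a heavy input $g'$, then $b_g=0$, and $c_{g',g}$ is the function of the other input, or 1 if there is none.
- If $g$ is an $\wedge$-gate without heavy inputs, then $b_g$ is the product of its inputs.

Substituting these identities into each other gives
$$f=\sum_{g\text{ heavy}}b_g\,h_g,$$
where $h_g$ is the sum, over all paths from $g$ to the output, of the product of the coefficients along the path. By decomposability, the coefficients on a path starting at $g$ only depend on $V\setminus\mathrm{Vars}(g)$. This set is small because $g$ is heavy.

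Each $b_g$ is a sum of Boolean terms, whose number is at most the fan-in of $g$. Each term is a product of functions on disjoint small subsets of $\mathrm{Vars}(g)$. By (∗), multiplying such a term by $h_g$ gives a rectangle with a $W$-balanced cut. There are at most $|C|$ terms in total, so it remains to show that $\|h_g\|\le s^\ell$.

*Bounding the weight.* Fix a valuation. Call a path between heavy gates *active* if all its coefficients are nonzero, and *positive* if it has no $\neg$-gate except possibly its first gate. We claim that there is at most one active positive path from a heavy gate $g_1$ to a heavy gate $g_2$.

To see this, change the valuation on $\mathrm{Vars}(g_1)$ so that $g_1$ is true. This does not affect the coefficients on paths from $g_1$. Every gate on an active positive path from $g_1$ is now true. Two distinct such paths ending at $g_2$ would enter some gate through two distinct inputs, both heavy and true. This is impossible for an $\wedge$-gate, which has at most one heavy input, and for an $\vee$-gate, which is deterministic. The claim follows.

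Hence an active path from $g$ to the output is determined by the sequence of $\neg$-gates that it visits after $g$. These gates have heavy inputs, so they count towards the negation depth, and the sequence has length at most $\ell$. The circuit has at most $s-1$ negation gates, so there are at most $s^\ell$ such sequences. Each active path contributes $\pm1$ to $h_g$, which gives $\|h_g\|\le s^\ell$. ∎

### 4.2 From Rectangles to Polynomials

Suitable averages of a rectangle are close to polynomials of low degree. This principle comes from the work of Razborov [11] and Sherstov [12]. We need a version in which only some pairs are separated, and the degree is then bounded only in the corresponding coordinates.

We use the following two distributions on the values of a pair:

| | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\mu_{1}$ | $1/3$ | $1/3$ | $1/3$ | $0$ |
| $\mu_{-1}$ | $5/9$ | $1/9$ | $1/9$ | $2/9$ |

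Let $f$ be a real function of $x_1,y_1,\dots,x_m,y_m$. For $z\in\{-1,1\}^m$, let $\tilde f(z)$ be the expectation of $f$ when the pairs are independent and pair $j$ has distribution $\mu_{z_j}$. The map $f\mapsto\tilde f$ is linear. Since $\mu_{z_j}(1,1)=(1-z_j)/9$, we have
$$\widetilde{\mathrm{SINT}_m}(z)=1-\prod_{j=1}^m\left(\frac89+\frac{z_j}{9}\right).\tag{1}$$

**Lemma 4.3.** *Let $R$ be an $X$-rectangle, let $F\subseteq[m]$ be a set of indices of pairs separated by $X$, and let $t>0$. Then $\tilde R=p+q$, where $\|q\|\le2^{-t}\|R\|$, and where $\hat p(U)=0$ whenever $|U\cap F|\ge t$.*

*Proof.* Define $\pi(0)=2/3$, $\pi(1)=1/3$, $\theta(0)=-1/\sqrt2$ and $\theta(1)=\sqrt2$. Under the distribution $\pi$, the function $\theta$ has mean 0 and variance 1. So the functions $\theta_U(u)=\prod_{j\in U}\theta(u_j)$, for $U\subseteq F$, form an orthonormal basis for the product distribution $\pi^F$ on $\{0,1\}^F$. From the table, for $\zeta\in\{-1,1\}$ and $b,b'\in\{0,1\}$,
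$$\mu_\zeta(b,b')=\pi(b)\pi(b')\left(1-\frac\zeta2\,\theta(b)\theta(b')\right).\tag{2}$$
This is symmetric in $b$ and $b'$, so it does not matter which variable of a separated pair belongs to $X$.

Fix a valuation $\omega$ of the pairs with indices outside $F$. Then $R$ becomes a product $g(u)h(v)$ with $\|g\|\,\|h\|\le\|R\|$. Here $u\in\{0,1\}^F$ lists the remaining variables in $X$, and $v\in\{0,1\}^F$ lists their partners. Let $g_U$ and $h_U$ be the coefficients of $g$ and $h$ in the basis $(\theta_U)$. By (2), the expectation of $g(u)h(v)$ is
$$\sum_{U\subseteq F}\left(-\tfrac12\right)^{|U|}g_U\,h_U\,\chi_U(z).$$
Let $p_\omega$ be the part of this sum with $|U|<t$, and let $q_\omega$ be the rest. By the Cauchy–Schwarz inequality and orthonormality,
$$\|q_\omega\|\le2^{-t}\Big(\sum_Ug_U^2\Big)^{1/2}\Big(\sum_Uh_U^2\Big)^{1/2}\le2^{-t}\|R\|.$$

Let $\lambda_\omega(z)$ be the probability of $\omega$. Put $p=\sum_\omega\lambda_\omega p_\omega$ and $q=\sum_\omega\lambda_\omega q_\omega$, so that $\tilde R=p+q$. The $\lambda_\omega$ are nonnegative and sum to 1, which gives the bound on $q$. They only depend on coordinates outside $F$, which gives the property of $p$. ∎

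### 4.3 A Test Function for a Family of Cuts

We now construct a linear form that vanishes on the polynomials $p$ of Lemma 4.3, for many sets $F$ at once. Let $\mathcal F$ be a nonempty family of subsets of $[m]$, and let $t>0$. Define
$$A=\Big\{\xi\in\{-1,1\}^m\ :\ \sum_{j\in F}\xi_j\ge t\ \text{ for all }F\in\mathcal F\Big\},$$
and let $-A=\{-\xi:\xi\in A\}$. Write $\xi^U$ for the vector obtained from $\xi$ by flipping the coordinates in $U$. For $\xi$ uniform in $\{-1,1\}^m$, put
$$\kappa(U)=\Pr\big[\xi\in A\text{ and }\xi^U\in-A\big],\qquad \Lambda(p)=\sum_{U\subseteq[m]}\kappa(U)\,\hat p(U).$$
For $\mathcal F=\{[m]\}$, this is the dual polynomial of [3] up to normalization. Its two basic properties hold for any family:

**Lemma 4.4.**

1. *If $|U\cap F|<t$ for some $F\in\mathcal F$, then $\kappa(U)=0$.*
2. *Every $p:\{-1,1\}^m\to\mathbb R$ satisfies $|\Lambda(p)|\le\|p\|$.*

*Proof.* If $\xi\in A$ and $\xi^U\in-A$, then the sums of these two vectors over $F$ differ by at least $2t$. They also differ by at most $2|U\cap F|$. This proves the first item.

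For the second item, let $\alpha$ and $\beta$ be the indicator functions of $A$ and $-A$. Expanding both gives
$$\kappa(U)=\mathbb E\big[\alpha(\xi)\beta(\xi^U)\big]=\sum_{T\subseteq[m]}\hat\alpha(T)\hat\beta(T)(-1)^{|T\cap U|}.$$
Let $z_T$ be the vector equal to $-1$ on $T$ and to $1$ elsewhere. Then $(-1)^{|T\cap U|}=\chi_U(z_T)$, so
$$\Lambda(p)=\sum_T\hat\alpha(T)\hat\beta(T)\,p(z_T).$$
By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_T|\hat\alpha(T)\hat\beta(T)|\le1$. ∎

### 4.4 Rectangle Decompositions of $\mathrm{SINT}_m$

The two lemmas show that $\Lambda$ is small on each rectangle. To prove the theorem, we show that it is much larger on $\mathrm{SINT}_m$, provided that there are few cuts.

*Proof of Theorem 4.1.* Rounding up, we may assume that $r$ is an integer, and we have $r\le m$. For each cut, choose the indices of exactly $r$ pairs that it separates. Let $\mathcal F$ be the family of these sets, so that $1\le|\mathcal F|\le s$. Define $A$, $\kappa$ and $\Lambda$ from $\mathcal F$ and
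$$t=\frac{r^2}{100\,m}.$$
Assume that the first inequality of the theorem fails. This means that $4s<e^{t^2/(2r)}$.

*Upper bound.* Let $R$ be a rectangle of the decomposition, and write $\tilde R=p+q$ by Lemma 4.3, using the set $F$ chosen for its cut. Lemma 4.4 gives $\Lambda(p)=0$ and $|\Lambda(q)|\le2^{-t}\|R\|$. Summing over the rectangles,
$$\big|\Lambda(\widetilde{\mathrm{SINT}_m})\big|\le2^{-t}w.\tag{3}$$

*Lower bound.* We have $\Lambda(1)=\kappa(\emptyset)=0$. So, by (1),
$$\big|\Lambda(\widetilde{\mathrm{SINT}_m})\big|=\sum_U\left(\tfrac19\right)^{|U|}\left(\tfrac89\right)^{m-|U|}\kappa(U)=P(E).$$
Here $E=A\times(-A)$, and $P$ is the distribution of $(\xi,\xi')$ when $\xi$ is uniform and $\xi'$ is obtained by flipping each coordinate independently with probability $1/9$.

We compare $P$ with a distribution $Q$ under which $E$ is likely. Let $\eta=18t/r=0.18\,r/m$, so that $0<\eta<1$. Under both distributions, the couples $(\xi_j,\xi'_j)$ are independent, with the following probabilities:

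| | $(1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(-1,1)$ |
|---|---|---|---|---|
| $P$ | $4/9$ | $4/9$ | $1/18$ | $1/18$ |
| $Q$ | $4/9$ | $4/9$ | $(1+\eta)/18$ | $(1-\eta)/18$ |

Under $Q$, both $\xi_j$ and $-\xi'_j$ have mean $\eta/9=2t/r$. Thus, for $F\in\mathcal F$, both $\sum_{j\in F}\xi_j$ and $-\sum_{j\in F}\xi'_j$ have mean $2t$. By Hoeffding's inequality, each is smaller than $t$ with probability at most $e^{-t^2/(2r)}$. A union bound gives
$$Q(E)\ge1-2s\,e^{-t^2/(2r)}\ge\tfrac12.$$
On the other hand, by the Cauchy–Schwarz inequality,
$$Q(E)^2\le P(E)\sum_{\xi,\xi'}\frac{Q(\xi,\xi')^2}{P(\xi,\xi')}=P(E)\left(1+\frac{\eta^2}{9}\right)^m\le P(E)\,e^{0.36\,t},$$
where the last step uses $m\eta^2/9=36mt^2/r^2=0.36\,t$. Hence $P(E)\ge\frac14e^{-0.36\,t}$.

Comparing with (3), we get
$$\ln(4w)\ge(\ln2-0.36)\,t\ge\frac t4=\frac{r^2}{400\,m},$$
which is the second inequality of the theorem. ∎

Result 3 is the case $w=s$, since $r\le m$. The next observation is not needed for Theorem 3.2. It explains why the test has to depend on the cuts, and why the bound has to depend on $m$.

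**Observation 4.5.** *Let $r$ be a positive integer. If $r\le m/5$, then $\mathrm{SINT}_m$ has a rectangle decomposition of weight at most 3 in which every cut separates $r$ pairs. If $r\le\sqrt m$, it has such a decomposition with at most $r$ cuts.*

*Proof.* Partition the pairs into $b$ blocks. Let $\sigma_i=-1$ if some pair of block $i$ has value $(1,1)$, and $\sigma_i=1$ otherwise. With $\sigma_I=\prod_{i\in I}\sigma_i$, we have
$$\mathrm{SINT}_m=1-2^{-b}\sum_{I\subseteq[b]}\sigma_I.$$
If the blocks outside $I$ contain at least $r$ pairs, let $X$ consist of the variables $x_j$ of $r$ such pairs. Then $\sigma_I$ does not depend on $X$, so it is an $X$-rectangle. Otherwise, form $X$ in the same way from any $r$ pairs, and write $\sigma_I$ as a sum of $2^r$ rectangles of norm 1, one for each valuation of $X$. The total weight is at most 3 provided that the second case occurs for at most a fraction $2^{-r}$ of the sets $I$.

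If $r\le m/5$, use blocks of one pair. By Hoeffding's inequality, the fraction is at most $e^{-0.18m}\le2^{-r}$. If $r\le\sqrt m$, use $r$ blocks of at least $r$ pairs each, and fix one cut per block. The second case then only occurs for $I=[b]$. ∎

In these decompositions, each rectangle is a multiple of a difference of two Boolean rectangles. So, for $r\le m/5$, a linear form of absolute value at most $\varepsilon$ on all Boolean rectangles separating $r$ pairs has absolute value at most $6\varepsilon$ on $\mathrm{SINT}_m$.

## 5 Proof of the Lower Bound: General Case

We now prove Theorem 3.2. Throughout this section, $\varphi$ is a monotone DNF on variables $V$ with arity $a$ and degree $d$, and we put $D=a^3d^2$. We first find a copy of $\mathrm{SINT}_m$ inside $\varphi$. We then deduce that a small circuit for $\varphi$ yields small separators, and hence small pathwidth.

### 5.1 From Split Clauses to $\mathrm{SINT}_m$

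Let $W\subseteq V$. We say that a set $X\subseteq V$ *splits* a clause $e$ *within $W$* if $e\cap W$ meets both $X$ and $V\setminus X$. In [1, Section 7.1], set intersection is extracted from the clauses split by one partition, by greedily choosing clauses that are far from each other. We need a choice that works for many partitions, so we make it at random, as is done in [10] for matchings of a complete bipartite graph.

**Proposition 5.1.** *Let $W\subseteq V$ and let $K$ be a positive integer. Let $\mathcal X$ be a nonempty family of at most $s$ subsets of $V$, each splitting at least $K$ clauses within $W$. Put*
$$r=\frac{K}{64D},\qquad M=\frac{d\,|W|}{4D},$$
*and assume that $\ln(4s)<r$. Then there are $m\le M$ disjoint pairs of variables, and a valuation $\nu$ of all the other variables, such that $\nu(\varphi)$ is $\mathrm{SINT}_m$ on these pairs and every $X\in\mathcal X$ separates at least $r$ of them.*

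*Proof.* For each clause $e$, list the variables of $e\cap W$ in some order. For each two consecutive variables $u,v$ in this list, create a *link* $(e,\{u,v\})$. There are at most $d|W|$ links. A set that splits $e$ within $W$ separates the pair of some link of $e$. So each $X\in\mathcal X$ separates the pairs of at least $K$ links.

Two distinct links *conflict* if some clause of $\varphi$ meets the clauses of both. This includes the case where their clauses are equal or intersect. A clause meets at most $ad$ clauses and has fewer than $a$ links. Hence each link conflicts with at most $(ad)^2a=D$ links.

Order the links arbitrarily, and *mark* each one independently with probability $p=1/(8D)$. A link is *free* if no earlier link that conflicts with it is marked. It is *selected* if it is free and marked. No two selected links conflict. Note that $r=pK/8$ and $M=2pd|W|$.

*Each set separates many selected pairs.* Fix $X\in\mathcal X$, and a set $\Gamma$ of exactly $K$ links whose pairs $X$ separates. Let $Y$ be the number of free links in $\Gamma$, and $Z$ the number of selected links in $\Gamma$.

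For a link $\lambda$, let $b_\lambda$ be the number of links of $\Gamma$ that conflict with it. Then $b_\lambda\le D$ and $\sum_\lambda b_\lambda\le DK$. The number $K-Y$ of links of $\Gamma$ that are not free is at most $B=\sum_{\lambda\text{ marked}}b_\lambda$. Since $e^x-1\le2x$ on $[0,1]$,
$$\mathbb E\big[e^{B/D}\big]=\prod_\lambda\Big(1+p\big(e^{b_\lambda/D}-1\big)\Big)\le e^{2pK}.$$
By Markov's inequality,
$$\Pr[Y<K/2]\le\Pr[B>K/2]\le e^{2pK-K/(2D)}=e^{-2pK}\le e^{-r}.$$

Next, reveal the marks in order. Whether a link is free is known before its own mark is revealed. Let $\rho=1-p+p\,e^{-1}$, and note that $\rho\le e^{-p/2}$. Each free link of $\Gamma$ contributes to $e^{-Z}\rho^{-Y}$ a factor of conditional expectation 1, and the other links contribute the factor 1. Therefore $\mathbb E[e^{-Z}\rho^{-Y}]=1$. If $Y\ge K/2$ and $Z<r$, then $e^{-Z}\rho^{-Y}\ge e^{-r+pK/4}=e^{r}$. By Markov's inequality, this happens with probability at most $e^{-r}$.

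Thus $\Pr[Z<r]\le2e^{-r}$. The probability that $Z<r$ for some $X\in\mathcal X$ is then at most $2se^{-r}<1/2$. Moreover, the expected number of marked links is at most $M/2$, so more than $M$ links are marked with probability at most $1/2$. We fix an outcome in which neither event occurs, and let $m\le M$ be the number of selected links.

*The valuation.* The clauses of the selected links are pairwise disjoint. We call them the selected clauses. Let $\nu$ set to 0 all variables outside the selected clauses. In each selected clause, let $\nu$ set to 1 all variables except the two in the pair of its selected link.

Each selected clause becomes the conjunction of its pair. Conversely, let $e$ be a clause that contains no variable set to 0. Then $e$ is contained in the union of the selected clauses. It meets only one of them, because selected links do not conflict. So $e$ is contained in that clause, and is equal to it because no clause contains another. Hence $\nu(\varphi)=\mathrm{SINT}_m$. ∎

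### 5.2 Proof of Theorem 3.2: Separators and Pathwidth

Let $C$ be a d-D of negation depth at most $\ell$ that computes $\varphi$. Put $s=|C|+1$ and $L=\ln(4s)$. For $x>0$, define
$$\tau(x)=700\left(\big(a^3d^4x^2L\big)^{1/3}+\big(a^3d^3(\ell+1)\,xL\big)^{1/2}\right).$$
Our results so far show that every set of variables can be divided evenly while splitting few clauses.

**Proposition 5.2.** *For every $W\subseteq V$ with $|W|\ge2$, some $W$-balanced set splits at most $\tau(|W|)$ clauses within $W$.*

*Proof.* Take the decomposition of $\varphi$ given by Lemma 4.2. Let $K$ be the least number of clauses that one of its cuts splits within $W$. We show that $K\le\tau(|W|)$, and we may assume that $K\ge1$. Define $r$ and $M$ as in Proposition 5.1. Since $K\le d|W|$, we have $r\le M$. We claim that
$$L\ge\frac{r^3}{20000\,M^2}\qquad\text{or}\qquad(\ell+1)L\ge\frac{r^2}{400\,M}.\tag{4}$$

If $L\ge r$, the first inequality holds. Otherwise, apply Proposition 5.1 to the cuts of the decomposition, and fix the variables in every rectangle according to the resulting valuation $\nu$. An $X$-rectangle becomes a rectangle for the restriction of $X$ to the remaining variables, and its norm does not increase. We get a decomposition of $\mathrm{SINT}_m$, with $m\le M$, of weight at most $s^{\ell+1}$. It has at most $s$ cuts, each separating at least $r$ pairs. Since $\ln(4s^{\ell+1})\le(\ell+1)L$, Theorem 4.1 gives (4).

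By the definitions of $r$, $M$ and $D$,
$$\frac{r^3}{M^2}=\frac{K^3}{2^{14}\,a^3d^4|W|^2},\qquad\frac{r^2}{M}=\frac{K^2}{2^{10}\,a^3d^3|W|}.$$
As $2^{14}\cdot20000\le700^3$ and $2^{10}\cdot400\le700^2$, either inequality of (4) implies $K\le\tau(|W|)$. ∎

It remains to assemble these separators into a variable order.

*Proof of Theorem 3.2.* We order the $n$ variables of $\psi$ recursively. To order a set $W$ with $|W|\ge2$, take the set $X_W$ given by Proposition 5.2. Order $W\cap X_W$ and $W\setminus X_W$ recursively, and place the first before the second. Both parts are nonempty and have at most $2|W|/3$ elements. Let $v_1,\dots,v_n$ be the resulting order. Every set met in the recursion is an interval of this order.

Fix a position $i<n$, and let $e$ be a clause of $\psi$ that crosses it. Choose $v_j,v_{j'}\in e$ with $j\le i<j'$, and let $W$ be the smallest set of the recursion that contains both. Then $X_W$ splits $e$ within $W$. Since $W$ is an interval, it also contains $v_i$ and $v_{i+1}$.

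At each depth $h\ge0$ of the recursion, at most one set contains $v_i$ and $v_{i+1}$, and it has at most $(2/3)^hn$ elements. So the number of clauses of $\psi$ that cross position $i$ is at most
$$\sum_{h\ge0}\tau\big((2/3)^hn\big)\le\tau(n)\sum_{h\ge0}(2/3)^{h/2}\le6\,\tau(n).$$
Lemma 2.1 now gives
$$k\le4200\,a\left(\big(a^3d^4n^2L\big)^{1/3}+\big(a^3d^3(\ell+1)\,nL\big)^{1/2}\right).$$
One of the two terms contributes at least $k/2$, so
$$L\ge\frac{k^3}{8400^3\,a^6d^4\,n^2}\qquad\text{or}\qquad L\ge\frac{k^2}{8400^2\,a^5d^3\,(\ell+1)\,n}.$$
In both cases, the inequality of Theorem 3.2 holds with $c=10^{-12}$. ∎

## 6 Conclusion

We have proved that every monotone DNF of bounded arity and degree, with $n$ variables and treewidth or pathwidth $k$, needs d-DNNFs of size $2^{\Omega(k^3/n^2)}$. For formulas of linear width, this removes the structuredness assumption from the lower bounds of [1]. For the whole class, it shows that treewidth decides whether compilation in size $2^{o(n)}$ is possible.

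The main question left open is whether the bound $2^{\Omega(\mathrm{tw}(\varphi))}$ holds for all these formulas. The two-dimensional grid is a natural case on which our theorem says nothing. By Observation 4.5, bounding only the weight and the number of cuts is of no help when $\sqrt m$ pairs out of $m$ are separated, so such formulas seem to require another property of d-DNNFs. We also leave open whether Theorem 4.1 can be improved for $r$ between $\sqrt m$ and $m^{2/3}$. Last, our bound weakens as the negation depth grows, and it would be interesting to prove exponential lower bounds for d-Ds with no restriction on negations.
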